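# Linear and Quadratic Convergence of a Potential Reduction Algorithm at Regular KKT Points of Generalized Nash Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

We study the potential reduction algorithm for generalized Nash equilibrium problems (GNEPs) with rapidly vanishing centering parameters. Dreves (2024) stated superlinear convergence of its residuals, with an order below two. We prove that both the residuals and the iterates converge Q-quadratically, for a suitable backtracking rule and for every weight $\zeta>m$ in the potential function, where $m$ is the number of constraints. We assume that one accumulation point is a KKT point satisfying relaxed strict complementarity and a regularity condition weaker than the earlier hypotheses. The Jacobian may be singular there. For convex constraint functions the algorithm is unchanged, and otherwise a slack reset is added. If relaxed strict complementarity fails at a strongly regular accumulation point and $\zeta\le m+\frac12$, the iterates of the same method converge Q-linearly and no faster. Finally, we correct the earlier rate theorems for nonconvex constraints: without the reset, their assumptions give linear convergence for $\zeta\le m+\frac12$, and it can fail for every larger $\zeta$.

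*Keywords:* Generalized Nash equilibrium problem, potential reduction algorithm, quadratic convergence, singular Jacobian, strict complementarity.

*Mathematics Subject Classification:* 90C30, 90C33, 90C51, 91A10.

## 1. Introduction

Many numerical methods for GNEPs work with the joint KKT system of the players; see the surveys [11, 12]. When the players share an active constraint, this system typically has nonisolated solutions and a singular Jacobian. The potential reduction algorithm of [14, 20], adapted to GNEPs in [7], has good global convergence properties in this situation and needs one linear system per iteration.

To our knowledge, the strongest rate statements for this algorithm are those of Dreves [5, Theorems 4.12 and 5.2]. Under six assumptions, recalled in Section 3, they assert that the residual converges linearly, and with order $1+\delta<3-\zeta/m<2$ for an adaptive backtracking parameter. Quadratic rates for GNEPs are known for other methods, under hypotheses of their own. These include the local Newton-type methods of [10, 13], the hybrid methods of [4, 6], which switch to linear programming subproblems, and the method of [3], which solves a linear complementarity problem in each iteration.

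We show that the potential reduction steps themselves converge quadratically. We keep the condition of [5] on the centering parameters throughout, and we add a slack reset that has no effect when the constraint functions are convex. The results are as follows.

- If one accumulation point is a regular KKT point with relaxed strict complementarity, then the whole sequence converges to it. The backtracking rule of [5], used with the exponent $\delta=1$ that is excluded there, gives Q-quadratic convergence of residuals and iterates for every $\zeta>m$ (Theorem 5.1). Regularity follows from the assumptions of [5]. It also holds in cases with arbitrary starting slacks, linear cost functions or dependent affine constraints.
- If that point is strongly regular, relaxed strict complementarity fails and $\zeta\le m+\frac12$, then the iterates converge Q-linearly, and we determine the factor (Theorem 4.5).
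- For nonconvex constraints and no reset, the two theorems of [5] do not hold as stated. We prove a corrected version for $\zeta\le m+\frac12$ (Theorem 5.2) and exhibit sublinear convergence for every larger $\zeta$, with suitable linesearch parameters (Theorem 7.2).

Taking the centering parameter and the step damping of the order of the residual is classical when the Jacobian is nonsingular [8]. Fast convergence despite singularity is known for monotone problems, with iterates kept near the central path [16], and for a different potential reduction method in linear programming [19]. Theorem 5.1 needs neither monotonicity nor centrality. Slack resets are a familiar device in nonlinear programming [1]. The barrier to superlinear convergence without strict complementarity was found for linear complementarity problems in [15]; see also [9].

Section 2 describes the algorithm, and Section 3 states our assumptions and compares them with those of [5]. Section 4 analyzes directions and stepsizes and treats the linear rate. The quadratic rate is proved in Section 5 and carried over to inexact directions in Section 6. Section 7 contains the counterexample, and Section 8 concludes.

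## 2. Potential reduction algorithm for GNEPs

Player $\nu\in\{1,\dots,N\}$ chooses $x^\nu\in\mathbb R^{n_\nu}$ to minimize $\theta_\nu(x)$ subject to $g^\nu(x)\le0$, where $x=(x^1,\dots,x^N)\in\mathbb R^n$. All functions have locally Lipschitz second derivatives. We stack the constraints into $g:\mathbb R^n\to\mathbb R^m$, $m\ge1$, and put
$$E(x):=\operatorname{blockdiag}\big(\nabla_{x^\nu}g^\nu(x)\big)_{\nu=1}^N,\qquad F(x,\lambda):=\big(\nabla_{x^\nu}\theta_\nu(x)\big)_{\nu=1}^N+E(x)\lambda .$$
For $z=(x,\lambda,w)$ let
$$H(z):=\begin{pmatrix}F(x,\lambda)\\ g(x)+w\\ \lambda\circ w\end{pmatrix},\quad\text{so that}\quad JH(z)=\begin{pmatrix}J_xF(x,\lambda)&E(x)&0\\ Jg(x)&0&I\\ 0&\operatorname{diag}(w)&\operatorname{diag}(\lambda)\end{pmatrix}.\tag{1}$$
The set of KKT points is $S:=\{z\mid H(z)=0,\ \lambda\ge0,\ w\ge0\}$. The iterates lie in the open set
$$Z_I:=\{z\mid\lambda>0,\ w>0,\ g(x)+w>0\}.$$
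We write $h(z):=\|H(z)\|$, $h_k:=h(z^k)$ and $H_{\min}(z):=\min_{1\le j\le 2m}H_{n+j}(z)$. For $\zeta>m$, the potential function on $Z_I$ is
$$\psi(z):=2\zeta\ln h(z)-\sum_{j=1}^{2m}\ln H_{n+j}(z).$$
Finally, let $\kappa:=2(\zeta-m)$, $a:=(0_n,1_{2m})$ and $\mu_k:=a^\top H(z^k)/(2m)$.

**Algorithms 1 and 1R: Potential reduction without and with slack reset**

(S.0) Fix $z^0\in Z_I$, $\zeta>m$ and $\gamma,\underline\eta\in(0,1)$. Let $k:=0$.

(S.1) Pick $\sigma_k\in(0,1)$ and find $d^k=(d^k_x,d^k_\lambda,d^k_w)$ with
$$JH(z^k)d^k=-H(z^k)+\sigma_k\mu_ka.\tag{2}$$

(S.2) Define $z^k(t):=z^k+td^k+(0,0,s^k(t))$. In Algorithm 1, $s^k(t):=0$. In Algorithm 1R, with a componentwise maximum,
$$s^k(t):=\max\{0,\ g(x^k)+tJg(x^k)d^k_x-g(x^k+td^k_x)\}.$$

(S.3) Call $t$ *acceptable* if $z^k(t)\in Z_I$ and
$$\psi(z^k(t))\le\psi(z^k)+\gamma t\nabla\psi(z^k)^\top d^k.\tag{3}$$
Pick $\eta_k\in(\underline\eta,1)$, and let $t_k$ be the largest acceptable element of $\{1,\eta_k,\eta_k^2,\dots\}$.

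(S.4) Put $z^{k+1}:=z^k(t_k)$, increase $k$ and return to (S.1).

Algorithm 1 is the method of [5]. We omit its stopping test because $H$ has no zero in $Z_I$. **If every $g_i$ is convex on $\mathbb R^n$, then $s^k\equiv0$ and the two algorithms coincide.** This covers affine constraints and jointly convex GNEPs described by convex functions.

By (S.3), for $\tau\in(0,1]$,
$$\text{all }t\in(0,\tau]\text{ are acceptable}\quad\Longrightarrow\quad t_k\ge\eta_k\tau.\tag{4}$$

**Lemma 2.1.** *For $z\in Z_I$ we have $h(z)^\kappa\le e^{\psi(z)}$ and $H_{\min}(z)\ge e^{-\psi(z)}h(z)^{1+\kappa}$.*

**Proof.** We have $\psi(z)=\kappa\ln h(z)+\sum_j\ln\big(h(z)/H_{n+j}(z)\big)$, and every term of the sum is nonnegative. Drop all of these terms, or all but the largest. □

In [5, Lemma 4.9] the second bound is stated with the exponent $\zeta/m$ instead of $1+\kappa$. The proof there uses $-\sum_j\ln H_{n+j}\ge-2m\ln H_{\min}$, whereas the reverse inequality holds. Section 7 shows that this affects the final results.

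The global convergence theorem of [7] and [5, Theorem 2.1] survives the reset.

**Theorem 2.2.** *Let $JH$ be nonsingular on $Z_I$, and let $\limsup_k\sigma_k<1$. Then both algorithms are well defined, $\{h_k\}$ is bounded, and every accumulation point of $\{z^k\}$ lies in $S$.*

**Proof.** Since $2m\mu_k^2\le h_k^2$ and $\sum_j\mu_k/H_{n+j}(z^k)\ge2m$, equation (2) gives
$$\nabla\psi(z^k)^\top d^k=-\kappa+\sigma_k\Big(\frac{4\zeta m\mu_k^2}{h_k^2}-\sum_{j=1}^{2m}\frac{\mu_k}{H_{n+j}(z^k)}\Big)\le-(1-\sigma_k)\kappa .$$
As $s^k(t)=\mathcal O(t^2)$, small stepsizes are acceptable. Thus $\psi(z^k)$ decreases, and Lemma 2.1 bounds $h_k$.

Suppose that a subsequence converges to $z^*$ with $H(z^*)\ne0$. Lemma 2.1 gives $H_{\min}(z^*)>0$, so $z^*\in Z_I$, and $d^k$ is bounded on the subsequence. Hence there is a constant $C$ such that, uniformly on the subsequence and for small $t$, we have $z^k(t)\in Z_I$ and
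$$\psi(z^k(t))\le\psi(z^k)+t\nabla\psi(z^k)^\top d^k+Ct^2.$$
By (4), the corresponding $t_k$ are bounded away from zero. So $\psi$ drops by a fixed amount infinitely often, which contradicts $\psi(z^k)\ge\psi(z^*)$. □

## 3. Notations and assumptions

We call two indices *tied*, written $i\sim j$, if $g_i\equiv g_j$ and $w_i^0=w_j^0$. The middle block of (2) and the definition of $s^k$ show by induction that $w^k_i=w^k_j$ for all $k$ whenever $i\sim j$; compare [5, Lemma 4.2].

For $\bar z=(\bar x,\bar\lambda,\bar w)\in S$ we partition $\{1,\dots,m\}$ into
$$I_<:=\{i\mid g_i(\bar x)<0\},\qquad I_+:=\{i\mid\bar\lambda_j>0\text{ for some }j\sim i\},$$
and the remaining set $I_0$. Each of these sets is a union of equivalence classes, and $\bar\lambda_i=\bar w_i=0$ for $i\in I_0$. *Relaxed strict complementarity* means $I_0=\emptyset$.

**Definition 3.1.** Consider the following conditions on $(p,y)\in\mathbb R^n\times\mathbb R^m$.

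(R1) $J_xF(\bar x,\bar\lambda)p+E(\bar x)y=0$.

(R2) $y_i=0$ for $i\in I_<$; $\ \nabla g_i(\bar x)^\top p=0$ for $i\in I_+$; $\ y_i\nabla g_i(\bar x)^\top p\ge0$ for $i\in I_0$.

(R3) $\bar\lambda_jy_i=\bar\lambda_iy_j$ and $y_iy_j\ge0$ whenever $i\sim j$.

(R4) Every neighborhood of $\bar x$ contains a point $x$ for which some $b\in\mathbb R^n$ satisfies $y_i\,(g_i(x)+\nabla g_i(x)^\top b)>0$ for all $i$ with $y_i\ne0$.

The point $\bar z$ is *regular* if only $(p,y)=0$ satisfies (R1)–(R4). It is *strongly regular* if only $(p,y)=0$ satisfies (R1)–(R3).

Condition (R3) fixes the ratios of tied multipliers, as in Rosen's normalized equilibria [18]. Our strong regularity is a condition of Robinson's type [17] for the system with these ratios fixed. It does not require $\bar z$ to be isolated in $S$ or $JH(\bar z)$ to be nonsingular.

**Assumption 3.2.** The algorithm generates a sequence $\{z^k\}$ with the following properties.

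(B1) It has a regular accumulation point $\bar z\in S$.

(B2) There is $c>0$ with $\sigma_k\mu_k\le c\,h_kH_{\min}(z^k)$ for all $k$.

Since $\mu_k\le h_k$, the choice $\sigma_k=\min\{\frac12,H_{\min}(z^k)\}$ satisfies (B2).

For the comparison with [5], let $M:=Jg(\bar x)J_xF(\bar x,\bar\lambda)^{-1}E(\bar x)$ when the inverse exists. Let $\mathcal T$ be the family of index sets consisting of exactly one copy of each constraint function that is active at $\bar x$. The assumptions of [5] are:

- (A1) $\{z^k\}$ is bounded.
- (A2) $g_i\equiv g_j$ implies $w^0_i=w^0_j$.
- (A3) Condition (B2) holds.
- (A4) $J_xF$ is nonsingular on $\mathbb R^n\times\mathbb R^m_+$.
- (A5) At every $\bar z\in S$, no two of the numbers $\det M_{\alpha\alpha}$, $\alpha\in\mathcal T$, have opposite signs, and some $\alpha\in\mathcal T$ has $\det M_{\alpha\alpha}\ne0$ and $\bar\lambda_\alpha>0$.
- (A6) $JH$ is nonsingular on $Z_I$.

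**Proposition 3.3.** *Let $\bar z\in S$.*

(a) *Under* (A2), (A4) *and* (A5), *the point $\bar z$ is strongly regular and $I_0=\emptyset$.*

(b) *Let $J_xF(\bar x,\bar\lambda)$ be nonsingular, and let $M_{\alpha\alpha}$ be a P-matrix for all $\alpha\in\mathcal T$. Then $\bar z$ is regular for every starting point, and strongly regular under* (A2).

(c) *Assume* (A2) *and $I_0=\emptyset$. Suppose that each active constraint is affine, is imposed exactly once by every player on whose variables it depends, and has the same multiplier in all its copies. If $p^\top J_xF(\bar x,\bar\lambda)p\ne0$ for every $p\neq0$ orthogonal to the active gradients, then $\bar z$ is regular.*

**Proof.** Let $G_1,\dots,G_r$ be the groups of identical active constraints.

(a), (b). In case (a), $I_0=\emptyset$ is immediate from (A2) and (A5). Let $(p,y)$ satisfy (R1)–(R3), and also (R4) if (A2) is not assumed. By (R3) or (R4), no group contains components of $y$ with opposite signs. Hence
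$$y_j=\beta_j\xi_l\quad(j\in G_l),\qquad \xi_l:=\sum_{j\in G_l}y_j,$$
with weights $\beta_j\ge0$ that sum to one on each group. In case (a), (R3) allows the choice $\beta_j=\bar\lambda_j/\sum_{i\in G_l}\bar\lambda_i$.

Rows of $M$ in the same group coincide. So $\hat M_{ll'}:=\sum_{j\in G_{l'}}M_{ij}\beta_j$ does not depend on the choice of $i\in G_l$, and (R1), (R2) give $(\hat M\xi)_l=-\nabla g_i(\bar x)^\top p$. By multilinearity in the columns,
$$\det\hat M=\sum_{\alpha\in\mathcal T}\Big(\prod_{j\in\alpha}\beta_j\Big)\det M_{\alpha\alpha},$$
and the analogous formula holds for every principal minor.

In case (a) we get $\det\hat M\ne0$, and $\hat M\xi=0$ by (R2). In case (b), $\hat M$ is a P-matrix and $\xi_l(\hat M\xi)_l\le0$ for all $l$ by (R2). A P-matrix reverses the sign of no nonzero vector [2, Theorem 3.3.4]. Thus $\xi=0$ in both cases, so $y=0$, and (R1) gives $p=0$.

(c). Let $(p,y)$ satisfy (R1)–(R4), and choose $i_l\in G_l$. By (R3), $y$ is constant on each group, so $E(\bar x)y=\sum_ly_{i_l}\nabla g_{i_l}$. Multiplying (R1) by $p^\top$ and using (R2) gives $p^\top J_xF(\bar x,\bar\lambda)p=0$. Therefore $p=0$ and $E(\bar x)y=0$. If $y\ne0$, then (R4) yields $(x-\bar x+b)^\top E(\bar x)y>0$, a contradiction. □

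**Remark 3.4.** By Theorem 2.2 and part (a), conditions (A1)–(A6), together with the requirement $\limsup_k\sigma_k<1$ that is also used in [5], imply Assumption 3.2 with $I_0=\emptyset$. Part (b) needs neither (A2) nor positive multipliers for regularity. Part (c) needs neither (A4) nor linear independence of the distinct active gradients. For example, its last hypothesis is void at a vertex of a linear GNEP, even a degenerate one. Equal multipliers are produced by equal starting values [5, Corollary 4.3].

## 4. Convergence analysis

Assumption 3.2 holds throughout this section, and the lemmas apply to both algorithms. We call a pair $(z,d)$ *admissible* if $z\in Z_I$, $w_i=w_j$ for all $i\sim j$, and
$$JH(z)d=-H(z)+e\qquad\text{with}\qquad\|e\|_\infty\le c\,h(z)H_{\min}(z).\tag{5}$$
Every pair $(z^k,d^k)$ is admissible. We put
$$u_i:=\frac{d_{\lambda,i}}{\lambda_i},\qquad v_i:=\frac{d_{w,i}}{w_i},\qquad\ell_i:=g_i(x)+\nabla g_i(x)^\top d_x,\qquad\pi:=\sum_{i\in I_0}\lambda_iw_i\le mh,$$
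and we omit the argument $z$ and the index $k$ when no confusion can arise.

Divide row $n+m+i$ of (5) by $\lambda_iw_i$ and row $n+i$ by $w_i$. Since $H_{\min}\le\lambda_iw_i$, we obtain
$$u_i+v_i=-1+\mathcal O(h),\qquad u_i=\frac{\ell_i}{w_i}+\mathcal O(h).\tag{6}$$
In particular, $u_i-u_j=\mathcal O(h)$ for $i\sim j$. Moreover,
$$\nabla\psi(z)^\top d=-\kappa+2\zeta\frac{H^\top e}{h^2}-\sum_{j=1}^{2m}\frac{e_{n+j}}{H_{n+j}}=-\kappa+\mathcal O(h).\tag{7}$$
These estimates are uniform over admissible pairs with $z$ in a bounded set. The key point of the next lemma is that its constants do not depend on the ratio $h/H_{\min}$.

**Lemma 4.1.** *Uniformly over admissible pairs with $z$ near $\bar z$, we have $\|d\|=\mathcal O(h+\sqrt\pi)$ and*
$$(u_i,v_i)=\begin{cases}(0,-1)+\mathcal O(h+\sqrt\pi),&i\in I_+,\\ (-1,0)+\mathcal O(h+\sqrt\pi),&i\in I_<.\end{cases}$$

**Proof.** If the first bound fails, there is a sequence of admissible pairs with
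$$z\to\bar z,\qquad\frac{h+\sqrt\pi}{\|d\|}\to0,\qquad\frac d{\|d\|}\to(p,y,q)\ne0.$$
By (5), $JH(\bar z)(p,y,q)=0$. In view of (1), this gives (R1), $q=-Jg(\bar x)p$ and $\bar w_iy_i+\bar\lambda_iq_i=0$ for all $i$. Thus $(p,y)\ne0$, and the conditions in (R2) for $I_<$ and $I_+$ hold. For $i\in I_0$, (6) gives
$$d_{\lambda,i}d_{w,i}=\lambda_iw_iu_iv_i\le\tfrac14\pi(u_i+v_i)^2=\mathcal O(\pi).$$
Dividing by $\|d\|^2$ yields $y_iq_i\le0$, which completes (R2). Also by (6),
$$y_i=\lim\frac{\lambda_i\ell_i}{w_i\|d\|}\qquad\text{for all }i.$$
Since $\ell_i/w_i=\ell_j/w_j$ for $i\sim j$, this implies (R3). It also shows that eventually $y_i\ell_i>0$ whenever $y_i\ne0$, which is (R4) with $b=d_x$. This contradicts regularity.

For $i\in I_<$ we have $\bar w_i>0$, so $v_i=\mathcal O(\|d\|)$. For $i\in I_+$ choose $j\sim i$ with $\bar\lambda_j>0$. Then $u_i=u_j+\mathcal O(h)=\mathcal O(\|d\|+h)$. The remaining claims follow from (6). □

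In particular, $d$ is small when $z$ is near $\bar z$. Since $Jg$ and $JH$ are locally Lipschitz, we have there, uniformly in $t\in[0,1]$,
$$s(t)=\mathcal O(t^2\|d\|^2),\qquad H(z(t))=(1-t)H(z)+te+\mathcal O(t^2\|d\|^2).\tag{8}$$

**Lemma 4.2.** *The sequence $\{z^k\}$ converges to $\bar z$. Let $\vartheta:=1$ if $I_0=\emptyset$, and $\vartheta:=\frac12$ otherwise. Then*
$$\|z^k-\bar z\|=\mathcal O(h_k^\vartheta),\qquad\sum_{l\ge k}t_lh_l=\mathcal O(h_k),\qquad\omega_k:=\frac{h_k^2}{H_{\min}(z^k)}=o(h_k^{1-\kappa}).$$

**Proof.** Suppose that $\|z^k-\bar z\|<R$ for a sufficiently small $R>0$, and write $t=t_k$. By (8) and Lemma 4.1, there is a constant $C_1>0$ with
$$h_{k+1}\le(1-t)h_k+C_1t(h_k^2+\pi_k).$$
For $i\in I_0$ we have
$$\lambda^{k+1}_iw^{k+1}_i=\lambda^k_iw^k_i(1+tu_i)(1+tv_i)+\lambda_i^{k+1}s^k_i(t).$$
For small $R$, (6) gives
$$(1+tu_i)(1+tv_i)\le\big(1+\tfrac t2(u_i+v_i)\big)^2\le1-\tfrac23t.$$
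Further, $s^k_i(t)=\mathcal O(t(h_k^2+\pi_k))$, and $\lambda^{k+1}_i$ becomes arbitrarily small with $R$ because $\bar\lambda_i=0$. After reducing $R$ we therefore have
$$\pi_{k+1}\le(1-\tfrac23t)\pi_k+\tfrac t{12}(h_k^2+\pi_k),\qquad 4C_1h_k\le1.$$
Consequently $V_k:=h_k+12C_1\pi_k$ satisfies
$$h_k\le V_k\le(1+12C_1m)h_k,\qquad V_{k+1}\le(1-t_k/2)V_k.\tag{9}$$
Hence $V_k^\vartheta-V_{k+1}^\vartheta\ge\frac14t_kV_k^\vartheta$. Since $\|d^k\|=\mathcal O(V_k^\vartheta)$, there is a constant $C_2$ with
$$\|z^{k+1}-z^k\|\le C_2(V_k^\vartheta-V_{k+1}^\vartheta).\tag{10}$$

By (B1), some index $k_0$ satisfies $\|z^{k_0}-\bar z\|+C_2V_{k_0}^\vartheta<R$. Induction with (10) shows that all later iterates stay within distance $R$ of $\bar z$ and form a Cauchy sequence. Its limit must be $\bar z$. Summing (10), and summing the inequality $t_lh_l\le2(V_l-V_{l+1})$ from (9), gives the first two estimates.

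Since $\|d^k\|^2=\mathcal O(h_k)$, (8) also gives $h_{k+1}\ge(1-Ct_k)h_k$ for a constant $C$ and large $k$. As $0<h_k\to0$, we must have $\sum_kt_k=\infty$. Then $\psi(z^k)\to-\infty$ by (3) and (7). Lemma 2.1 gives $\omega_k\le e^{\psi(z^k)}h_k^{1-\kappa}$, which proves the last estimate. □

We next determine the behavior of the components in $I_0$.

**Lemma 4.3.** *Let $\bar z$ be strongly regular, and put $\Delta^k:=z^k-\bar z$. Then*
$$d^k=-\tfrac12\Delta^k+\mathcal O(h_k).$$
*If also $I_0\ne\emptyset$ and $\zeta\le m+\frac12$, then $h_k=o(\|\Delta^k\|)$ and $u^k_i,v^k_i\to-\frac12$ for all $i\in I_0$.*

**Proof.** Let $\tilde d:=d+\frac12\Delta$. Lemma 4.2 gives $\|\Delta\|^2=\mathcal O(h)$. Hence $JH(z)\Delta=H(z)+\mathcal O(\|\Delta\|^2)=\mathcal O(h)$, and so $JH(z)\tilde d=\mathcal O(h)$.

Suppose that $h/\|\tilde d\|\to0$ and $\tilde d/\|\tilde d\|\to(p,y,q)$ along a subsequence. As in Lemma 4.1, $q=-Jg(\bar x)p$, and $(p,y)\ne0$ satisfies (R1) and the conditions in (R2) for $I_<$ and $I_+$. For $i\in I_0$ we have
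$$\tilde d_{\lambda,i}=\lambda_i(u_i+\tfrac12),\qquad\tilde d_{w,i}=w_i(v_i+\tfrac12).\tag{11}$$
Their product is at most $\frac14\lambda_iw_i(u_i+v_i+1)^2=\mathcal O(h^3)$. Thus $y_iq_i\le0$, and (R2) holds.

We now verify (R3), which is trivial on $I_<$. For tied $i,j\in I_0$ we have $\bar\lambda_i=\bar\lambda_j=0$. Also $\tilde d_{\lambda,i}=\lambda_i(u_j+\frac12)+\mathcal O(h)$, which together with (11) for $j$ gives $y_iy_j\ge0$.

In a class contained in $I_+$, fix $j$ with $\bar\lambda_j>0$, and let $i\sim j$. The ratio $r_k:=\lambda^k_i/\lambda^k_j$ converges to $\bar r:=\bar\lambda_i/\bar\lambda_j$. Since $u^k_j\to0$,
$$r_{k+1}-r_k=r_k\,\frac{t_k(u^k_i-u^k_j)}{1+t_ku^k_j}=\mathcal O(t_kh_k).$$
Lemma 4.2 now gives $r_k-\bar r=\mathcal O(h_k)$. It follows that
$$d_{\lambda,i}=\bar r\,d_{\lambda,j}+\mathcal O(h),\qquad\lambda_i-\bar\lambda_i=\bar r\,(\lambda_j-\bar\lambda_j)+\mathcal O(h),$$
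and hence $y_i=\bar ry_j$. So $y$ is proportional to $\bar\lambda$ on the class, and (R3) holds. This contradicts strong regularity and proves $\tilde d=\mathcal O(h)$.

If $\zeta\le m+\frac12$, then $\kappa\le1$ and $\omega_k\to0$. For $i\in I_0$, (11) gives
$$|u_i+\tfrac12|\,|v_i+\tfrac12|=\mathcal O\big(h^2/(\lambda_iw_i)\big)=\mathcal O(\omega_k).$$
Since also $(u_i+\frac12)+(v_i+\frac12)\to0$, both terms tend to zero. Finally, $h^2\le\omega_k\lambda_iw_i\le\omega_k\|\Delta\|^2$. □

The stepsize can be bounded in terms of the quantities just estimated. Define
$$\chi_k:=\max_i|u_i^kv_i^k|+\begin{cases}\|d^k\|^2/h_k&\text{for Algorithm 1R},\\ \|d^k\|^2/H_{\min}(z^k)&\text{for Algorithm 1.}\end{cases}$$

**Lemma 4.4.** *There is $L>0$ such that, for all large $k$,*
$$t_k\ge\eta_k\,\frac{1-Lh_k}{1+L\chi_k}.$$

**Proof.** There is a constant $C$ such that, for large $k$, all $t\in(0,1]$ and $i=1,\dots,m$,
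$$\begin{aligned}h(z(t))&\le\big(1-t+Ct(h+t\chi)\big)\,h,\\ (1+tu_i)(1+tv_i)&\ge1-t-Ct(h+t\chi),\\ H_{n+i}(z(t))&\ge\big(1-t-Ct(h+t\chi)\big)\,H_{n+i}(z).\end{aligned}\tag{12}$$
The first line follows from (8), and the second from (6). For Algorithm 1, the third follows from (5) and (8). For Algorithm 1R it follows from (5), because the reset ensures
$$H_{n+i}(z(t))\ge g_i(x)+t\nabla g_i(x)^\top d_x+w_i+td_{w,i}=(1-t)H_{n+i}(z)+te_{n+i}.$$

Put $\varepsilon:=(1-\gamma)\kappa/(12\zeta)<\frac16$ and $L:=C/\varepsilon$. For $0<t\le(1-Lh)/(1+L\chi)$ we have $t<1$ and
$$Ct(h+t\chi)\le\varepsilon t(1-t).$$
By (12), the product $(1+tu_i)(1+tv_i)$ is positive on this whole interval. By continuity, both factors are positive. Since $s(t)\ge0$, we conclude that $z(t)\in Z_I$ and
$$h(z(t))\le(1-t)(1+\varepsilon t)h,\qquad H_{n+j}(z(t))\ge(1-t)(1-\varepsilon t)H_{n+j}(z)\quad(j=1,\dots,2m).$$
Therefore
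$$\psi(z(t))-\psi(z)\le\kappa\ln(1-t)+(2\zeta+4m)\varepsilon t\le-\frac{1+\gamma}2\,\kappa t.$$
By (7), all these $t$ are acceptable once $h_k$ is small. The assertion follows from (4). □

We can now treat the case that (A5) excludes.

**Theorem 4.5.** *Let Algorithm 1R satisfy Assumption 3.2, where $\bar z$ is strongly regular and $I_0\ne\emptyset$. Let $\zeta\le m+\frac12$. Then $\inf_kt_k>0$ and*
$$\frac{\|z^{k+1}-\bar z\|}{\|z^k-\bar z\|}=1-\frac{t_k}2+o(1).$$
*Thus, for every choice of $\{\eta_k\}$, the iterates converge Q-linearly but not superlinearly, and $h_k\to0$ R-linearly. If the functions $\theta_\nu$ and $g$ are of class $C^3$, then also*
$$h_{k+1}/h_k=(1-t_k/2)^2+o(1).$$

**Proof.** By Lemmas 4.1 and 4.3, $\chi_k$ is bounded, so Lemma 4.4 gives $\inf_kt_k>0$. By (8) and Lemma 4.3,
$$\Delta^{k+1}=(1-t_k/2)\Delta^k+\mathcal O(h_k)=(1-t_k/2)\Delta^k+o(\|\Delta^k\|).\tag{13}$$
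This proves all assertions except the last.

For $C^3$ data, $H$ is of class $C^2$. Define
$$Q(d):=\tfrac12H''(\bar z)[d,d]+JH(\bar z)\big(0,0,\max\{0,-\tfrac12g''(\bar x)[d_x,d_x]\}\big).$$
This map is continuous, and $Q(\tau d)=\tau^2Q(d)$ for all real $\tau$. We have $d^k=-\frac12\Delta^k+o(\|\Delta^k\|)$ and $e^k=\mathcal O(h_k^2)=o(\|\Delta^k\|^2)$. Taylor expansion and (13) therefore give
$$\begin{aligned}H(z^{k+1})&=(1-t_k)H(z^k)+\tfrac14t_k^2Q(\Delta^k)+o(\|\Delta^k\|^2),\\ Q(\Delta^{k+1})&=(1-t_k/2)^2Q(\Delta^k)+o(\|\Delta^k\|^2).\end{aligned}$$
Subtracting, we find that $D_k:=\|H(z^k)-Q(\Delta^k)\|/\|\Delta^k\|^2$ satisfies
$$D_{k+1}\le\Big(\frac{1-t_k}{(1-t_k/2)^2}+o(1)\Big)D_k+o(1).$$
The fraction is at most $1-t_k^2/4$, so $D_k\to0$. Hence
$$H(z^{k+1})=(1-t_k/2)^2H(z^k)+o(\|\Delta^k\|^2),$$
and $\|\Delta^k\|^2=\mathcal O(h_k)$ completes the proof. □

## 5. Quadratic convergence

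We use the backtracking rule of [5], with $\underline\eta<\frac12$, but admit all exponents up to one:
$$\eta_k:=\max\{\tfrac12,\ 1-\hat c\,h_k^\delta\},\qquad\hat c>0,\quad\delta\in(0,1].\tag{14}$$
The following theorem is our main result.

**Theorem 5.1.** *Let $\{z^k\}$ be generated by Algorithm 1R, or by Algorithm 1 if all $g_i$ are convex, with any $\zeta>m$ and $\gamma\in(0,1)$. Let Assumption 3.2 hold with $I_0=\emptyset$. Then $z^k\to\bar z$, and there is $C>0$ such that, for all large $k$,*
$$C^{-1}h_k\le\|z^k-\bar z\|\le Ch_k,\qquad h_{k+1}\le(1-\eta_k)h_k+Ch_k^2.\tag{15}$$
*In particular:*

(a) *For every choice of $\{\eta_k\}$, the residuals $h_k$ converge Q-linearly and the iterates converge R-linearly.*

(b) *Under rule* (14), *both converge with Q-order at least $1+\delta$. For $\delta=1$ and any $\hat c>0$,*
$$\|H(z^{k+1})\|=\mathcal O(\|H(z^k)\|^2),\qquad\|z^{k+1}-\bar z\|=\mathcal O(\|z^k-\bar z\|^2).$$

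**Proof.** For convex $g_i$ the two algorithms coincide, so it suffices to consider Algorithm 1R. Lemma 4.2 and the local Lipschitz continuity of $H$ give convergence and the first part of (15).

Since $I_0=\emptyset$, we have $\pi=0$. Lemma 4.1 gives $\|d^k\|=\mathcal O(h_k)$ and $u_i^kv_i^k=\mathcal O(h_k)$ for all $i$. Hence $\chi_k=\mathcal O(h_k)$, and Lemma 4.4 yields
$$1-t_k\le1-\eta_k+\mathcal O(h_k).$$
By (8), $h_{k+1}=(1-t_k)h_k+\mathcal O(h_k^2)$, which proves the second part of (15). Assertion (a) follows from $\eta_k>\underline\eta$, and (b) from $1-\eta_k\le\hat c\,h_k^\delta$. □

In [5, Section 5], quadratic convergence is linked to the unresolved question of when unit steps are accepted. Theorem 5.1 does not need unit steps. For $\delta=1$ the proof gives $t_k\ge1-\mathcal O(h_k)$, while eventually $\eta_k=1-\hat ch_k$. The number of trial points per iteration therefore stays bounded.

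Without convexity and without the reset, we obtain the following corrected form of [5, Theorems 4.12 and 5.2].

**Theorem 5.2.** *Let Algorithm 1 satisfy Assumption 3.2 with $I_0=\emptyset$, and let $\zeta\le m+\frac12$. Then $z^k\to\bar z$, the first part of* (15) *holds, and*
$$h_{k+1}\le(1-\eta_k)h_k+o(h_k^{2-\kappa}).$$
*Thus assertion* (a) *of Theorem 5.1 holds. Under rule* (14), *residuals and iterates converge Q-superlinearly, with order at least $1+\min\{\delta,1-\kappa\}$.*

**Proof.** Since $h_k\le\omega_k$, Lemmas 4.1 and 4.2 give $h_k+\chi_k=\mathcal O(\omega_k)=o(h_k^{1-\kappa})$. This tends to zero because $\kappa\le1$. Lemma 4.4 yields $1-t_k\le1-\eta_k+o(h_k^{1-\kappa})$, and we conclude as in the previous proof. □

## 6. Inexact potential reduction algorithm

Suppose that (2) is solved only approximately, by a descent direction $d^k$ of $\psi$ with residual
$$\rho^k:=JH(z^k)d^k+H(z^k)-\sigma_k\mu_ka.$$
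We require, for some $\tilde c>0$,
$$\|\rho^k\|\le\tilde c\,h_kH_{\min}(z^k),\qquad\rho^k_{n+i}=\rho^k_{n+j}\quad\text{for }i\sim j.\tag{16}$$
These requirements follow from the assumptions (A7) and (A8) of [5].

**Corollary 6.1.** *Under their respective hypotheses, Theorems 4.5, 5.1 and 5.2 remain valid for inexact descent directions satisfying* (16).

**Proof.** The second condition in (16) preserves $w_i^k=w_j^k$ for tied indices. The first gives (5) with $c+\tilde c$ in place of $c$. So all pairs $(z^k,d^k)$ are admissible, and Sections 4 and 5 use no other property of the directions. □

## 7. An example with sublinear convergence

We show that the bound on $\zeta$ in Theorem 5.2 is sharp for every $m$. In particular, the reset cannot be omitted from Theorem 5.1 for nonconvex constraints.

**Example 7.1.** Let $m\ge1$, and consider two players with scalar variables $x_1$ and $x_2$:
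$$\begin{aligned}&\text{Player 1:}\quad\min_{x_1}\ \tfrac12(x_1-1)^2\quad\text{s.t.}\quad x_1-x_2^2\le0,\quad x_1-i\le0\ \ (i=2,\dots,m),\\ &\text{Player 2:}\quad\min_{x_2}\ \tfrac12x_2^2 .\end{aligned}$$
Each player solves a strongly convex problem. Here $F=(x_1-1+\sum_i\lambda_i,\ x_2)$, and the only KKT point is
$$\bar x=0,\qquad\bar\lambda=(1,0,\dots,0),\qquad\bar w=(0,2,\dots,m).$$
There are no repeated constraints, $J_xF=I$, and $Jg(x)E(x)=1_m1_m^\top$ for all $x$. Thus (A2), (A4) and (A5) hold. Block elimination reduces $JH(z)d=0$ to a system with the positive definite matrix $1_m1_m^\top+\operatorname{diag}(w_i/\lambda_i)$, so (A6) holds as well.

**Theorem 7.2.** *Fix $c>0$, $\zeta>m$ and $\gamma,\eta\in(0,1)$ with*
$$2\eta(1-\gamma)(\zeta-m)>1.\tag{17}$$
*Apply Algorithm 1 to Example 7.1, either with $\eta_k\equiv\eta$ or with a fixed rule* (14). *There is a nonempty open set of starting points from which every run satisfying* (B2) *with the constant $c$ has*
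$$z^k\to\bar z,\qquad t_k\to0,\qquad h_{k+1}/h_k\to1.$$

**Proof.** By Proposition 3.3(a), $\bar z$ is regular and $I_0=\emptyset$. The constants in (9) and (10) depend only on the problem and on $c$. So, if $z^0$ is close enough to $\bar z$, the iterates converge and all of them lie in a prescribed neighborhood of $\bar z$. We may therefore assume, for all $k\ge0$, that $h_k$ is as small as needed and that $\eta_k\ge\eta$. In particular, $H_{\min}(z^k)\le\mu_k$ gives $\sigma_k\le ch_k\le\frac12$, and Theorem 2.2 shows that the limit is $\bar z$.

For an iterate with $x_2\ne0$, put $\varphi:=H_{n+1}(z)/x_2^2$. The second row of (2) gives $d_{x,2}=-x_2$. Hence $x_2(t)=(1-t)x_2$ and
$$\frac{H_{n+1}(z(t))}{H_{n+1}(z)}=1-t+t\,\frac{\sigma\mu}{H_{n+1}(z)}-\frac{t^2}\varphi,\qquad 0\le\frac{\sigma\mu}{H_{n+1}(z)}\le ch.\tag{18}$$
The other constraints are affine, and Lemma 4.1 gives $u_iv_i=\mathcal O(h)$ and $\|d\|=\mathcal O(h)$. Therefore
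$$\frac{h(z(t))}{h(z)}=1-t+\mathcal O(th),\qquad\frac{H_{n+j}(z(t))}{H_{n+j}(z)}=1-t+\mathcal O(th)\quad(j=2,\dots,2m).\tag{19}$$

By (17), we can choose $\beta$ with $1/\eta<\beta<(1-\gamma)\kappa$. We claim that, for a sufficiently small $\bar\varphi\in(0,\frac14)$,
$$\varphi_k\le\bar\varphi\quad\Longrightarrow\quad\eta\beta\varphi_k\le t_k\le\sqrt{\varphi_k}.\tag{20}$$
The upper bound follows from (18) and $H_{n+1}(z^{k+1})>0$. For the lower bound, let $0<t\le\beta\varphi$. The first ratio in (18) is then at least $1-(1+\beta)t$. Since $t$ is small and $u,v$ are bounded, (19) shows that $z(t)\in Z_I$ and
$$\begin{aligned}\psi(z(t))-\psi(z)&\le\big(-2\zeta+(2m-1)+(1+\beta)\big)t+\mathcal O(t(h+t))\\ &=-(\kappa-\beta)t+\mathcal O(t(h+\varphi)).\end{aligned}$$
As $\kappa-\beta>\gamma\kappa$, (7) shows that all these $t$ are acceptable when $h$ and $\bar\varphi$ are small. Now (4) gives (20).

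Put $\varepsilon:=(\eta\beta-1)/2>0$, and arrange that $ch_k\le\varepsilon$ for all $k$. If $\varphi_k\le\bar\varphi$, then $t_k<\frac12$, so $x_2^{k+1}\ne0$. By (18) and (20),
$$\frac{\varphi_{k+1}}{\varphi_k}\le\frac{1-2t_k-\varepsilon t_k}{(1-t_k)^2}\le1-\varepsilon t_k\le1-\varepsilon\varphi_k .$$
Thus $\varphi_0<\bar\varphi$ implies that $\varphi_k$ decreases to zero. Then $t_k\to0$ by (20), and $h_{k+1}/h_k\to1$ by (19).

The starting points near $\bar z$ with $H_{n+1}(z)<\bar\varphi x_2^2$ form an open subset of $Z_I$. For small $\tau>0$, it contains the point with $x=(0,\tau)$, $\lambda=\bar\lambda+\tau1_m$, $w_1=(1+\bar\varphi/2)\tau^2$ and $w_i=i+\tau$ for $i\ge2$. □

These runs satisfy (A1)–(A6). Nevertheless $h_k^{1/k}\to1$, so neither $h_k$ nor $\operatorname{dist}(z^k,S)$ converges R-linearly. For every $\zeta>m+\frac12$, condition (17) holds with small $\gamma$ and with $\eta$ close to one. For $m\ge3$ it also holds with the values $\zeta=\lceil3m/2\rceil$, $\gamma=0.01$ and $\eta=\frac12$ of [5, Section 7]. The numerical results reported there are consistent with Theorem 5.1, because their test problem has affine constraints.

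## 8. Conclusion and outlook

At a regular KKT point with relaxed strict complementarity, the potential reduction algorithm converges Q-quadratically under (B2) and rule (14) with $\delta=1$, provided that the constraint functions are convex or the slack reset is used. This holds for every $\zeta>m$ and requires no regularization and no switch to another method. Without the reset, $m+\frac12$ is the largest value of $\zeta$ for which the assumptions of [5] guarantee linear convergence for all linesearch parameters.

Two questions remain. We do not know whether Theorem 4.5 extends to $\zeta>m+\frac12$. Also, constant centering parameters, which are common in implementations, violate (B2) and need a separate analysis.
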